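# k-Conics: Inapproximability of Clustering by Quadratic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In shape clustering, the centers of $k$-means are replaced by $k$ shapes, and each of $n$ weighted points pays for its Euclidean distance to the nearest shape. For points, lines and subspaces, with input on a polynomial grid, a $(1+\varepsilon)$-approximation takes near-linear time for every fixed $k$.

We prove that such guarantees break down at degree two, both for powers of distances and for the usual M-estimators. (i) Clustering by $k$ conics in the plane is W[1]-hard to approximate within any polynomial factor. (ii) Fitting a single ellipsoid in $\mathbb R^d$ is NP-hard to approximate within any polynomial factor. (iii) Unconditionally, coresets for a single ellipsoid in $\mathbb R^3$ need $\Omega(n)$ bits, whatever their approximation factor. All coordinates and weights are polynomial in $n$ and in the factor.

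**Keywords:** Clustering, Shape fitting, Hardness of approximation, Coresets

---

## 1. Introduction

This section recalls how $k$-means extends from points to shapes, and what is known for flat and for curved shapes. Section 2 states our results.

### 1.1. Clustering by shapes

The $k$-means++ algorithm [1,2] chooses $k$ centers in $O(ndk)$ time, and its expected cost is within a factor $O(\log k)$ of the optimum. Statman, Rozenberg and Feldman [3] extended it to weighted inputs under a relaxed triangle inequality, which covers M-estimators. They also handled $m$ outliers by first computing $k+m$ centers, in linear time for constant $k$ and $m$. Their paper ends by asking for versions whose centers are other shapes, with lines and subspaces as examples, and for the corresponding coresets.

Their approach has three features that one would like to keep. A single center is easy to approximate. The input can be replaced by a small summary, called a coreset. The exponent of $n$ in the running time does not depend on $k$.

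### 1.2. Flat shapes

Covering points by $k$ lines is NP-hard [4], so no multiplicative approximation runs in time polynomial in both $n$ and $k$, unless P = NP. The natural goal is therefore time $f(k)n^{O(1)}$, and for flat shapes it has largely been reached. Near-linear $(1+\varepsilon)$-approximations are known for $k$ lines [5], and for $k$ affine subspaces of fixed dimension when the coordinates are polynomially bounded integers [6,7]. Both rely on coresets.

The known obstacles are limited. Two slabs in $\mathbb R^3$ have no small coreset, but they still have a near-linear approximation scheme [8], and small coresets exist on a polynomial grid [9]. Clustering by $k$ lines is W[1]-hard if an exact optimum is required [10].

### 1.3. Curved shapes

The next shapes are conics and quadrics. Fitting them is a classical task in computer vision and numerical analysis. In practice, one either minimizes an algebraic substitute for the distance [11,12], or minimizes the true distance by local iteration [13]. Neither method bounds the true cost relative to the optimum. For one circle, sphere or cylinder in fixed dimension, Har-Peled [14] gave a linear-time approximation scheme.

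Hardness at every factor usually comes from the hardness of deciding whether the cost is zero. This is the case for lines [4], and for solid unit squares with parameter $k$ [15]. That argument is not available here. Whether the input lies on one quadric is a question of linear algebra, and whether it lies on $k$ conics can be decided in time $f(k)n^{O(1)}$ [16,17]. To our knowledge, no hardness of approximation was known for one quadric, or for $k$ conics with parameter $k$.

## 2. Our contribution

Does the theory of $k$-means and its coresets extend to quadratic shapes? We show that each of the three features above fails. The results hold for the sum of distances, the sum of squared distances, and the usual M-estimators; see Definition 1.

(i) **$k$ conics in the plane.** For every constant $c$, an $n^c$-approximation is W[1]-hard, even with polynomially bounded coordinates and weights. Under the Exponential Time Hypothesis (ETH), it cannot be computed in time $f(k)n^{o(k/\log k)}$. With polynomially many bits per number, the factor becomes $2^{n^c}$. See Theorem 12. Allowing $o(k)$ additional conics does not remove the W[1]-hardness; see Corollary 13.

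(ii) **One ellipsoid in $\mathbb R^d$.** The same factors are NP-hard to achieve, even if the algorithm may return any quadric. See Theorem 16. This extends to hypersurfaces of every fixed degree $D\ge2$; see Corollary 18. For $D=1$, least squares fitting is principal component analysis.

(iii) **No coresets.** For one ellipsoid in $\mathbb R^3$, or two conics in the plane, every approximation factor requires $\Omega(n)$ bits of communication. This needs no complexity assumption. See Theorem 17.

Arbitrarily large factors use weighted input, as allowed in [3]. For unweighted multi-sets we obtain in (i) a factor $n^c$ for some $c>0$, even if outliers may be discarded. Our shapes are very eccentric, and we make no claim about circles or subspaces.

### 2.1. Reduction from distances to shadows

A heavy input point acts as an approximate linear equation on the coefficients of a nearby conic. An approximation algorithm may violate such equations by a huge factor, so they do not suffice for a reduction. We need constraints that no approximation factor can relax.

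We obtain them by flattening. If a shape is squeezed towards a hyperplane, then a point of that hyperplane is close to the shape essentially when it lies in the shape's *shadow*, its projection on the hyperplane. The ratio between the distances outside and inside the shadow is as large as we wish.

The shadow of a thin ellipse is a segment, and that of a thin hyperbola is a line minus a segment. We force both to slide with fixed lengths, so that together they leave a hole whose position encodes a choice. Other conics fill the holes and compare the choices. In higher dimension, the shadow of one ellipsoid encodes all the choices at once.

Encoding a choice by a gap in a cover resembles the gadgets for squares [15] and weighted segments [18]. The slab constraints of Section 5 resemble the furthest hyperplane problem [19].

## 3. Tolerance Calculus

**Definition 1** (loss). *A* loss *is a non-decreasing function $g:[0,\infty)\to[0,\infty)$ for which there are positive rationals $z,c_1,c_2$ such that $c_1x^z\le g(x)\le c_2x^z$ for every $x\in[0,1]$.*

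Examples are $x$, $x^2$, $\min\{x,c\}$, and the Huber, Tukey and Cauchy functions. We fix a loss $g$ throughout.

A *quadric* is the non-empty real zero set $Z(G)$ of a non-zero polynomial $G$ of degree at most two. A *conic* is a quadric in the plane. We write $\|G\|$ for the largest absolute value of a coefficient of $G$. If $\|G\|\le1$ and $q,q'$ lie in a fixed ball around the origin of $\mathbb R^d$, then summing over the monomials gives

$$|G(q)-G(q')|=O(d^2|q-q'|). \tag{1}$$

**Definition 2** (cost and precision). *The cost of a set $\mathcal C$ of shapes, for a multi-set $P\subseteq\mathbb R^d$ with positive integer weights $w$, is*

$$\operatorname{cost}(P,\mathcal C)=\sum_{p\in P}w(p)\min_{C\in\mathcal C}g(\operatorname{dist}(p,C)).$$

*The input has* precision $\Delta$ *if its coordinates have a common denominator, and this denominator, the numerators and the weights are at most $\Delta$ in absolute value.*

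It is more convenient to prescribe distances than weights.

**Definition 3** (serving). *Suppose that each $p\in P$ has a* tolerance *$R(p)\in(0,1]$. A shape* serves *$p$ if it passes within distance $R(p)$ of $p$. A set of shapes* serves *$P$ if every point is served by one of them. It* $\theta$-serves *$P$ if this holds with the tolerances $\theta R(p)$.*

**Lemma 4.** *Let $|P|\le n$ and $\alpha\ge1$. Put $w(p)=\lceil R(p)^{-z}\rceil$, $\tau=c_1/(4\alpha)$ and $\theta=(\tau/(2c_2n))^{1/z}$. If $\mathcal C$ $\theta$-serves $P$, then its cost is at most $\tau$. If $\mathcal C$ does not serve $P$, then a single point contributes at least $4\alpha\tau$.*

**Proof.** In the first case, each point contributes at most $2R(p)^{-z}c_2(\theta R(p))^z=\tau/n$. In the second, an unserved point contributes at least $R(p)^{-z}g(R(p))\ge c_1$. $\square$

Hence an $\alpha$-approximation of the optimal cost distinguishes inputs that can be $\theta$-served from inputs that cannot be served. So does an algorithm that returns $\alpha$-approximate quadrics with rational coefficients, since one can decide in polynomial time whether a quadric meets a ball [20]. Our reductions are deterministic, so they exclude randomized algorithms under the randomized versions of the same hypotheses.

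All of them start from the following problem.

**Definition 5** (sum system). *A* sum system *consists of a graph $H=([r],E)$, an integer $W$, and sets $S_i$ ($i\in[r]$) and $S_e$ ($e\in E$) of multiples of $20$ in $[0,W]$. A* solution *is a choice of $\sigma_i\in S_i$ such that $\sigma_i+\sigma_j\in S_e$ for every edge $e=\{i,j\}$.*

**Lemma 6.** *Given $H$, a graph $\Gamma$ on $[N]$, and sets $V_1,\dots,V_r\subseteq[N]$, one can construct in polynomial time a sum system over $H$ with $W=O(N^3)$ and the following property. It has a solution if and only if there are $v_i\in V_i$ such that $v_iv_j$ is an edge of $\Gamma$ for every $\{i,j\}\in E$.*

**Proof.** We use the standard Sidon labels $\lambda(v)=20((2N+1)v^2+v)$. The sum $\lambda(v)+\lambda(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair $\{v,v'\}$. Take $S_i=\lambda(V_i)$, and let each $S_e$ consist of the sums over the edges of $\Gamma$. $\square$

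We use two known special cases.

* If $H$ is complete and every $V_i=[N]$, this is Clique. It is NP-hard, it is W[1]-hard with parameter $r$, and under ETH it has no $f(r)N^{o(r)}$-time algorithm [21].
* If the $V_i$ are disjoint, this is Partitioned Subgraph Isomorphism. Under ETH it has no $f(H)N^{o(|E|/\log|E|)}$-time algorithm [22]. Here we may assume that $H$ has no isolated vertices.

## 4. Clustering by k conics

Fix a sum system and put $k=2r+3|E|$. In the construction and in Lemmas 7–11, the word "bounded" and the constants in $O(\cdot)$ depend only on $H$, and are computable from it. We may increase $W$, so we assume that it is sufficiently large in terms of $H$. Let $\delta$ be the reciprocal of an integer, with $\delta W\le1$.

**Model curves.** We use the following hyperbola and circle. Each has four marked points, called *pins*, at which both $F$ and $L$ vanish.

| | $F$ | $L$ | pins |
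|---|---|---|---|
| hyperbola | $X^2-Y^2-1$ | $(X-\frac54Y)(1-\frac43Y)$ | $\pm(\frac53,\frac43)$, $(\pm\frac54,\frac34)$ |
| circle | $X^2+Y^2-1$ | $X(1-\frac54Y)$ | $(0,\pm1)$, $(\pm\frac35,\frac45)$ |

In both cases $L(X,0)=X$. For each edge $e$ we also use the parabola $F=Y-\kappa_e(49-X^2)$, with $\kappa_e\ne0$ chosen below. Its pins are its three points with $X\in\{3,5,-8\}$.

**Sites and base curves.** Given heights $y_1,\dots,y_r$, define for each edge $e=\{i,j\}$ with $i<j$

$$y_e(X)=\frac{y_i+y_j}{2}+\frac{X(y_j-y_i)}{14}.$$

The *sites* are $U_i=(0,y_i)$ and $U_e=(49\kappa_e,y_e(0))$. The *labels* of $U_i$ are the elements of $S_i$, and those of $U_e$ are the halves of the elements of $S_e$. All labels are multiples of 10.

There are $k$ *base curves*. Each is the image of a model curve under an affine map $T$, its *frame*.

* Every site $U$ has a hyperbola, with $T(X,Y)=U+(1+X,\ \delta^6Y)$.
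* Every site $U$ has an ellipse, the image of the circle under $T(X,Y)=U+(1+(1-\delta^3)X,\ \delta^6(Y+3))$.
* Every edge $e=\{i,j\}$ has a *link*, the image of its parabola under $T(X,Y)=(Y,\ y_e(X))$. It passes through $U_i,U_e,U_j$ at $X=-7,0,7$.

The *trace* of a link is the link itself. The trace of the other two curves is the horizontal line through their site. As $\delta\to0$, the image of a model point tends to a point on the trace, its *limit*. We call $U+(2,0)$ the *right end* of $U$.

We choose rational $y_i$ and $\kappa_e$ so that:

(a) the sites have distinct heights;

(b) a link contains no right end, and no site except its own three;

(c) the limit of each pin lies on only one trace.

Such a choice exists. The heights of the sites and of the link pins are distinct linear forms in the $y_i$, so we can make their values distinct. A link meets each horizontal line once. At the heights of its own sites, it meets the line at the site, and thus avoids the other points in (b) and (c). At any other height its abscissa is a non-zero multiple of $\kappa_e$, while the points to be avoided do not depend on $\kappa_e$. So each requirement excludes at most a hyperplane of vectors $(\kappa_e)_{e\in E}$.

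On each model curve we also choose $4k+1$ rational points, called *anchors*, whose limits lie on only one trace. On hyperbolas and circles we require $Y\neq0$.

**The input.** For a site $U$, write

$$\operatorname{left}(t)=U+(\delta^3t,0),\qquad \operatorname{right}(t)=U+(2+\delta^3t,0).$$

The *grid* consists of the multiples of $1/(20k)$ in $[-3W,3W]$. Assign to the edges distinct grid values $p_e\in(0,1/20)$. The input $P$ consists of the following points, where the last three rows are repeated at every site.

| type | points | tolerance |
|---|---|---|
| pins | the images of all pins | $\delta^{12}$ |
| anchors | their images on hyperbolas and ellipses | $\delta^{8}$ |
| anchors | their images on links | $\delta^{2}$ |
| guards | $\operatorname{right}(t)$ for every grid value $t$, and $\operatorname{left}(t)$ for every grid value at distance at least $1.2$ from all labels of the site | $\delta^4$ |
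| ports | $\operatorname{left}(\sigma+p_e)$ for every label $\sigma$ of the site and every link $e$ through it | $\delta^4$ |
| stops | $\operatorname{left}(-W-1),\dots,\operatorname{left}(-W-k)$ and $\operatorname{right}(W+1)$ | $\delta^6$ |

These points lie in a bounded disc. Their number $n$ satisfies $W\le n=O(W)$, and it does not depend on $\delta$.

We describe a conic of the plane, in a given frame, by a polynomial $G$ such that the conic is $T(Z(G))$. The first lemma shows that anchors and pins leave little freedom.

**Lemma 7.** *Let $F$ be a model polynomial, and suppose that $Z(G)$ passes within $O(\delta^2)$ of five of its anchors.*

*(i) After scaling $G$, we have $\|G-F\|=O(\delta^2)$.*

*(ii) Suppose also that $F$ is the hyperbola or the circle, and that $Z(G)$ passes within $O(\delta^6)$ of its pins. Then, after scaling,*

$$\|G-(F-2aL)\|=O(\delta^6)\quad\text{for some }a=O(\delta^2). \tag{2}$$

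**Proof.** (i) Scale so that $\|G\|=1$. By (1), the values of $G$ at the five anchors are $O(\delta^2)$. No three anchors are collinear, so the kernel of evaluation at these points is spanned by $F$. A fixed linear map is bounded below on a complement of its kernel. Hence $\|G-hF\|=O(\delta^2)$ for some $h$, and $|h|=\Omega(1)$. Divide by $h$.

(ii) The kernel of evaluation at the four pins is spanned by $F$ and $L$. The same argument, applied to the polynomial from (i), gives $\|G-(h'F-2a'L)\|=O(\delta^6)$. Comparing with (i) gives $h'=1+O(\delta^2)$ and $a'=O(\delta^2)$. Divide by $h'$. $\square$

The remaining parameter $a$ slides the shadow. We write $a=\delta^3(u-1)$ for the hyperbola and $a=\delta^3v$ for the ellipse, and consider the following conditions.

| | $\operatorname{left}(t)$ | $\operatorname{right}(t)$ |
|---|---|---|
| hyperbola | $t\le u-1$ | $t\ge u-1$ |
| ellipse | $t\ge v+1$ | $t\le v-1$ |

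**Lemma 8** (sliding). *Let a conic satisfy (2) in its frame, and let $p$ be $\operatorname{left}(t)$ or $\operatorname{right}(t)$, where $|t|\le3W$.*

*(i) If the conic passes within $\delta^4$ of $p$, then the corresponding condition holds up to $O(\delta)$.*

*(ii) If the condition holds with slack at least $1/20$, then the conic passes within $O(\delta^6)$ of $p$. For the hyperbola with $|u|\le W$, it also passes within $O(\delta^7W)$.*

**Proof.** For bounded $X$, view $G$ as a quadratic in $Y$. Its leading coefficient is $A=\pm1+O(\delta^2)$, with the plus sign for the ellipse. Its linear coefficient is $O(\delta^2)$. Since $L(X,0)=X$, its constant term is $X^2-1-2aX+O(\delta^6)$. Completing the square gives

$$G=A(Y-Y_0)^2+(X-a)^2-1+O(\delta^4),\qquad Y_0=O(\delta^2), \tag{3}$$

where $Y_0$ and the error term do not depend on $Y$.

Consider the vertical line through $p$. In the frame of the hyperbola it has $X-a=\mp1+\delta^3(t-u+1)$, with the upper sign on the left. In the frame of the ellipse it has $X-a=\mp1+\delta^3(t\mp1-v)+O(\delta^5)$. In each case the deviation from $\mp1$ is $O(\delta^2)$.

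Let $\ell$ be the signed slack of the relevant condition. In all four cases, (3) turns $G=0$ into

$$|A|(Y-Y_0)^2=2\delta^3\ell+O(\delta^4). \tag{4}$$

This remains true if $X$ moves by $O(\delta^4)$. A real solution therefore requires $\ell\ge-O(\delta)$, which proves (i).

If $\ell\ge1/20$, then (4) has a solution with $|Y|=O(\delta^2+\sqrt{\delta^3\ell})$, which is bounded. Its vertical distance from $p$ is $\delta^6|Y+3|$ for the ellipse and $\delta^6|Y|$ for the hyperbola. In the latter case, $|u|\le W$ gives $\ell=O(W)$, so $|Y|=O(\delta W)$. $\square$

Next we show that a link imposes one linear equation on its displacements at its three sites. The pins were chosen because

$$\pi(X)=(X-3)(X-5)(X+8)=X^3-49X+120$$

takes the same value, 120, at $X=-7,0,7$.

**Lemma 9** (links). *Let $F=Y-\varphi(X)$, where $\varphi(X)=\kappa_e(49-X^2)$. Let $G=F+G'$ with $\|G'\|\le\zeta=O(\delta^2)$, and put $s(X)=-G'(X,\varphi(X))$.*

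*(i) For bounded $X$, the polynomial $G(X,\cdot)$ has a bounded root, and every bounded root satisfies $Y=\varphi(X)+s(X)+O(\zeta^2)$.*

*(ii) If $Z(G)$ passes within $O(\delta^6)$ of the pins, then $s(-7)+s(7)-2s(0)=O(\delta^6)$.*

**Proof.** (i) The sign of $G$ changes between $Y=\varphi(X)-1$ and $Y=\varphi(X)+1$. A bounded root satisfies $Y-\varphi(X)=-G'(X,Y)=O(\zeta)$. Replacing $Y$ by $\varphi(X)$ therefore changes $G'$ by $O(\zeta^2)$.

(ii) The polynomial $s$ has degree at most four, and by (1) its values at the roots of $\pi$ are $O(\delta^6)$. Hence $s$ equals $\pi$ times an affine function, plus a remainder with coefficients $O(\delta^6)$. The first summand satisfies the required equation exactly, since $\pi(-7)=\pi(0)=\pi(7)$. $\square$

We now prove the two directions of the reduction.

**Lemma 10.** *If the sum system has a solution, then some $k$ conics $O(\delta W)$-serve $P$.*

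**Proof.** Choose the label $\sigma_i$ at $U_i$, and the label $(\sigma_i+\sigma_j)/2$ at $U_e$.

At a site with chosen label $\sigma$, take the two conics $F-2aL$ with $u=\sigma$ and $v=\sigma+0.1$. They contain their pins. At an anchor, the value of the polynomial is $O(\delta^3W)$ and its derivative in $Y$ is bounded away from zero. So there is a zero with the same $X$ at frame distance $O(\delta^3W)$. In the plane this is $O(\delta^9W)$, as required.

Now apply Lemma 8(ii). The hyperbola handles the stops, the left points with $t\le\sigma-1.2$, and the right points with $t\ge\sigma-0.95$. The ellipse handles the left points with $t\ge\sigma+1.2$ and the other right points. Only the ports of the chosen labels remain.

For $e=\{i,j\}$, let $\psi$ be the affine function with $\psi(-7)=\sigma_i+p_e$ and $\psi(7)=\sigma_j+p_e$. Put $s=\delta^3\pi\psi/120$. On the parabola we have $X^2=49-Y/\kappa_e$. Substituting this in $X^3$ and $X^4$ gives a quadratic polynomial $G'$ with $G'(X,\varphi(X))=-s(X)$ and $\|G'\|=O(\delta^3W)$.

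The conic $F+G'$ contains the three pins. By Lemma 9(i), it passes within $O(\delta^3W)$ of its anchors, and within $O(\delta^6W^2)$ of the three remaining ports of $e$. Both distances are $O(\delta W)$ times the tolerance. $\square$

**Lemma 11.** *If some $k$ conics serve $P$, then the sum system has a solution.*

**Proof.** The proof has four steps.

**Step (i): every base curve has its own conic.** For each base curve $B$, some conic $C_B$ serves five of its $4k+1$ anchors. In the frame of $B$ these distances are $O(\delta^2)$, so Lemma 7(i) applies.

Within a bounded disc, $C_B$ lies within $O(\delta^2)$ of the trace of $B$. For a link this follows from Lemma 9(i). For the other curves, completing the square gives (3) with $a=0$ and error $O(\delta^2)$, so $Y$ is bounded. The same formula shows that $|X|\ge1-O(\delta^2)$ on the conic of a hyperbola, and $|X|\le1+O(\delta^2)$ on the conic of an ellipse.

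It follows that $C_B$ serves no anchor or pin of another base curve $B'$. If the traces differ, this holds by (c) and the choice of the anchors. If they coincide, it holds because the anchors and pins of the circle have $|X|<1$, and those of the hyperbola have $|X|>1$. In particular, the conics $C_B$ are distinct.

They are therefore all of the $k$ conics, and each serves its own pins. From now on we call them hyperbolas, ellipses and links. Lemma 7(ii), Lemma 8 and Lemma 9(ii) apply to them. By (a) and (b), the right points of a site can be served only by its hyperbola and ellipse. Its left points can also be served by the links through it.

Suppose that a link serves $\operatorname{left}(t)$ at its site with parameter $X\in\{-7,0,7\}$. Lemma 9(i) gives

$$t=s(X)/\delta^3+O(\delta). \tag{5}$$

So at each of its sites, a link serves at most one grid position.

**Step (ii): every site has a hole.** Fix a site. By (3), its ellipse has $|Y|\le1+O(\delta^2)$. It therefore lies more than $\delta^6$ above the trace, and serves no stop. There are fewer than $k$ links, so the hyperbola serves at least one left stop. It also serves the right stop. Lemma 8(i) gives $|u|\le2W$.

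There is thus a right guard with $u-1.07\le t\le u-1.01$. The hyperbola does not serve it, so the ellipse does, and hence $v\ge u-0.08$. By Lemma 8(i) again, neither conic serves a point $\operatorname{left}(t)$ with

$$|t-u|\le0.9. \tag{6}$$

All such input points are served by links.

**Step (iii): the hole is at a label.** Suppose that $u$ is at distance more than $0.8$ from every label. Distinct labels are at least 10 apart. So one of the intervals $[u-0.9,u-0.4]$ and $[u+0.4,u+0.9]$ is at distance at least $1.2$ from all labels. It contains at least $10k$ guard positions that satisfy (6), which is more than the links can serve.

Hence the site has a label $\sigma$ with $|u-\sigma|\le0.8$. All the ports of $\sigma$ satisfy (6). Their number equals the number of links through the site, so each of these links serves one of them.

**Step (iv): the labels form a solution.** Let $\sigma_i$ and $\sigma_e$ be the labels from Step (iii). By (5), the value $s(X)/\delta^3$ of a link at each of its sites is within $1/20+O(\delta)$ of the label there. For $e=\{i,j\}$, Lemma 9(ii) gives $|\sigma_i+\sigma_j-2\sigma_e|<1$. These are integers, so $\sigma_i+\sigma_j=2\sigma_e\in S_e$. $\square$

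**Theorem 12.** *Fix a loss and a constant $c>0$. For $n$ weighted points in the plane, it is W[1]-hard with parameter $k$ to approximate the optimal cost of $k$ conics*

*(i) within a factor $n^c$, on inputs of precision $n^{O(1)}$;*

*(ii) within a factor $2^{n^c}$, on inputs of precision $2^{n^{O(1)}}$.*

*The hidden exponents depend only on $c$ and the loss. Under ETH, neither approximation can be computed in time $f(k)n^{o(k/\log k)}$, for any computable $f$.*

**Proof.** Start from Lemma 6, and increase $W$ so that it exceeds all the constants that depend on $H$. Since $n$ does not depend on $\delta$, we may first fix the desired factor $\alpha$. Take $\theta$ from Lemma 4, and put $1/\delta=\lceil W^2/\theta\rceil=(n\alpha)^{O(1)}$.

If the system has a solution, then some $k$ conics $\theta$-serve $P$ by Lemma 10, and they cost at most $\tau$. Otherwise, every $k$ conics cost at least $4\alpha\tau$, by Lemmas 11 and 4.

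The precision is $(n\alpha)^{O(1)}$, and the construction takes time $f(H)(N+\log\alpha)^{O(1)}$. Moreover, $n\le f(H)N^3$, and $k=O(|E|)$ when $H$ has no isolated vertices. The claims now follow from the results stated after Lemma 6. $\square$

Two natural relaxations are to discard outliers and, as in the reduction of [3], to use additional centers.

**Corollary 13.** *(i) There is $c>0$ such that an $n^c$-approximation is W[1]-hard for unweighted multi-sets of $n$ points of precision $n^{O(1)}$. This holds even if the algorithm may discard $n^c$ points and the optimum may not.*

*(ii) For every computable $m(k)=o(k)$, the W[1]-hardness in Theorem 12 holds even if the algorithm may use $k+m(k)$ conics.*

**Proof.** (i) Take the construction above with $n_0$ points and $\alpha=n_0$. Replace each point $p$ by $2n_0w(p)$ copies, which gives $n_0^{O(1)}$ points. A solvable system gives cost at most $2n_0\tau$. Otherwise some point $p$ is unserved. After $n_0$ points are discarded, at least $n_0w(p)$ copies of it remain, and they cost at least $4n_0\alpha\tau$.

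(ii) Let $k_0=2r+3|E|$. Choose $q$ with $q>5m(qk_0)$, and put $k=qk_0$ and $m=m(k)$. Call the sites, the right ends and the limits of the pins *special*. Take $q$ copies of the construction, translated by generic rational vectors. Then no trace of one copy contains a special point of another, and no conic contains special points of six different copies. Choose $4(k+m)+1$ anchors for each base curve, as before. Lemma 10 applies to each copy.

Suppose that $k+m$ conics serve the input. Step (i) of Lemma 11 still finds $k$ distinct conics $C_B$, each near its trace. By (1), for small $\delta$, each of the other $m$ conics passes near special points of at most five copies. So in some copy they serve no pin, guard, port or stop. The rest of the proof of Lemma 11 applies to that copy. $\square$

## 5. Fitting one ellipsoid

We now take $k=1$ and let the dimension grow. Put $d=r+2$. In the construction and in Lemmas 14–15, the constants in $O(\cdot)$ are absolute. We assume that $\delta W\le1$ and that $\delta d^4$ is sufficiently small.

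We are given a list of *constraints* $(b,S)$. Here $b\in\{0,1\}^r$ has one or two non-zero entries, and $S$ is a set of multiples of 20 in $[0,W]$. The constraint asks that $\langle\sigma,b\rangle\in S$.

Write $X=(X_0,X')\in\mathbb R\times\mathbb R^r$, with unit vectors $\mathbf e_0,\dots,\mathbf e_r$. The frame is $T(X,Y)=(X,\delta^6Y)$. For $\omega\in\mathbb R^r$ define

$$F_\omega(X,Y)=Y^2-(X_0-\langle\omega,X'\rangle)Y+|X|^2-1.$$

If $|\omega|\le1$, the quadratic part is positive definite, so $Z(F_\omega)$ is an ellipsoid.

Its shadow can test whether $\langle\omega,b\rangle$ avoids an interval $[s-\gamma,s+\gamma]\subseteq[-\frac14,\frac14]$. To see this, put

$$X^*=\lambda(s,b),\qquad\lambda=(s^2+|b|^2-\gamma^2/4)^{-1/2}\in[\tfrac12,2].$$

Then $|X^*|^2-1=\lambda^2\gamma^2/4$, and therefore

$$\min_YF_\omega(X^*,Y)=\frac{\lambda^2}{4}\Big(\gamma^2-(s-\langle\omega,b\rangle)^2\Big). \tag{7}$$

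The input $P$ is the image under $T$ of the following points. Tolerances refer to distances after applying $T$.

* **Pins**, of tolerance $\delta^{11}$: all points $(\pm\mathbf e_i,0)$, the points $((3\mathbf e_i+4\mathbf e_j)/5,0)$ for $i<j$, and the points $(0,\pm1)$ and $(\mathbf e_0,1)$.
* **Anchors**, of tolerance $\delta^7$: the points $(3\mathbf e_i/5,4/5)$ for $1\le i\le r$.
* **Guards**, of tolerance $\delta^5$. For each constraint $(b,S)$, remove from $[-\frac14,\frac14]$ the open *windows* of radius $\delta^2$ around the points of $\delta^2S$. For each remaining interval, take the point $(X^*,0)$, with its at most three non-zero coordinates rounded to multiples of $\delta^5$.

Again the number of points does not depend on $\delta$.

**Lemma 14.** *If $\sigma\in[0,W]^r$ satisfies all the constraints, then an ellipsoid $O(\delta W)$-serves $P$.*

**Proof.** Take $\omega=\delta^2\sigma$, so that $|\omega|\le1$. Direct substitution shows that $F_\omega$ vanishes at the pins.

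At the $i$th anchor its value is $12\omega_i/25$, and its derivative in $Y$ is at least 1. So there is a zero with the same $X$ at frame distance $O(\delta^2W)$, which is a true distance of $O(\delta^8W)$.

For a guard we have $|s-\langle\omega,b\rangle|\ge\gamma+\delta^2$, so (7) is at most $-\delta^4/16$. Rounding changes this minimum by $O(\delta^5)$. Hence there is a zero with the same $X$ as the guard and bounded $Y$. Its true distance from the guard is $O(\delta^6)$. $\square$

The converse holds for every quadric. We state it for approximate zeros, for use in Corollary 18.

**Lemma 15.** *Let $G$ have degree at most two and $\|G\|=1$. Suppose that every point of $P$ is within its tolerance of a point $T(X,Y)$ with $|G(X,Y)|\le\delta^5$. Then there is $\sigma\in\mathbb R^r$ such that $\operatorname{dist}(\langle\sigma,b\rangle,S)\le2$ for every constraint $(b,S)$.*

**Proof.** Put $\zeta=d^2\delta^5$ and write

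$$G=AY^2+\Big(\beta+\sum_{i=0}^rB_iX_i\Big)Y+Q(X),\qquad h=-Q(0).$$

By (1), $G$ is $O(\zeta)$ at the pins and $O(d^2\delta)$ at the anchors.

**Bound on the coefficients.** The pins $(\pm\mathbf e_i,0)$ show that the linear coefficients of $Q$ are $O(\zeta)$, and that its square coefficients are $h+O(\zeta)$. The pins $((3\mathbf e_i+4\mathbf e_j)/5,0)$ then show that its mixed coefficients are $O(\zeta)$. The pins $(0,\pm1)$ give $A=h+O(\zeta)$ and $\beta=O(\zeta)$. The pin $(\mathbf e_0,1)$ gives $B_0=-h+O(\zeta)$. Finally, the anchors give $B_i=O(d^2\delta)$ for $i\ge1$.

Since $\|G\|=1$, we have $|h|\ge1/2$. With $\omega_i=B_i/h$ we obtain

$$\|G/h-F_\omega\|=O(\zeta),\qquad\omega_i=O(d^2\delta). \tag{8}$$

**Bound from a guard.** For each guard there is $(X,Y)$ with $|X-X^*|=O(\delta^5)$ and $|G(X,Y)|\le\delta^5$. By (8), $G(X,\cdot)/h$ has bounded coefficients and its leading coefficient is close to 1. So $Y$ is bounded, and (8) gives $F_\omega(X^*,Y)=O(d^4\delta^5)$. By (7),

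$$\gamma^2\le(s-\langle\omega,b\rangle)^2+O(d^4\delta^5)\le(s-\langle\omega,b\rangle)^2+\delta^4.$$

Hence $|s-\langle\omega,b\rangle|\ge\gamma-\delta^2$.

By (8) we also have $|\langle\omega,b\rangle|<1/8$. So $\langle\omega,b\rangle$ lies in a window, or within $\delta^2$ of an endpoint of a window. The vector $\sigma=\omega/\delta^2$ proves the lemma. $\square$

**Theorem 16.** *Fix a loss and a constant $c>0$. For $n$ weighted points in $\mathbb R^d$, it is NP-hard to approximate the optimal cost of one ellipsoid within $n^c$ at precision $n^{O(1)}$, or within $2^{n^c}$ at precision $2^{n^{O(1)}}$. This holds even if the algorithm may return any quadric. Under ETH, neither approximation can be computed in time $f(d)n^{o(d)}$, for any computable $f$.*

**Proof.** Apply Lemma 6 to Clique. Use one constraint $(b,S_i)$ for each vertex and one constraint $(b,S_e)$ for each edge, where $b$ is the corresponding indicator vector. Then $\max\{N,d\}\le n\le N^{O(1)}$.

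If the system is solvable, Lemma 14 applies. Conversely, suppose that a quadric serves $P$. Round each coordinate of the vector from Lemma 15 to the nearest element $\sigma_i$ of $S_i$. For every edge $e=\{i,j\}$, the sum $\sigma_i+\sigma_j$ is within 6 of $S_e$. All these numbers are multiples of 20, so the sum belongs to $S_e$.

Choose $1/\delta=(n\alpha)^{O(1)}$ sufficiently large and apply Lemma 4. The ETH bound follows since $d=r+2$. $\square$

## 6. Coresets and higher degrees

An $\alpha$-*coreset*, in the widest sense, is a bit string from which the cost of every query can be estimated within a factor $\alpha$. The same constructions rule out small coresets, and interactive summaries as well.

**Theorem 17.** *Fix a loss and let $\alpha\ge1$. Two parties each hold at most $n$ weighted points of precision $(n\alpha)^{O(1)}$. They wish to estimate the optimal cost of the union within a factor $\alpha$, with probability at least $2/3$. This requires $\Omega(n)$ bits of communication*

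*(i) for one ellipsoid, or one quadric, in $\mathbb R^3$;*

*(ii) for two conics in the plane.*

*In both cases, $\alpha$-coresets need $\Omega(n)$ bits in the worst case, and $q$-pass streaming algorithms need $\Omega(n/q)$ bits.*

**Proof.** Deciding whether two subsets of an $N$-element set intersect requires $\Omega(N)$ bits of randomized communication [23]. Let the parties hold $S,S'\subseteq\{20,40,\dots,20N\}$.

(i) Use Section 5 with $r=1$ and the constraints $(1,S)$ and $(1,S')$. Each party builds the guards of its own constraint, and the first also holds the pins and anchors. A common element satisfies both constraints, so Lemma 14 applies. Conversely, the number given by Lemma 15 is within 2 of both sets, so they intersect.

(ii) Use Section 4 with a single vertex, no edges, and $S_1=S\cap S'$. Then $k=2$ and there are no ports. The guard set for $S\cap S'$ is the union of the guard sets for $S$ and for $S'$, so the parties can build the input without communication. The system is solvable exactly when $S\cap S'\ne\emptyset$.

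In both cases there are $O(N)$ points, and Lemma 4 supplies the gap for $1/\delta=(n\alpha)^{O(1)}$. A coreset gives a one-way protocol: the second party adds its own exact cost and minimizes over the queries. A streaming algorithm gives a protocol in which the parties exchange its memory. $\square$

For a single hypersurface, raising the degree does not help.

**Corollary 18.** *For every fixed $D\ge2$, Theorem 16 and Theorem 17(i) hold for fitting the zero set of a non-zero polynomial of degree at most $D$.*

**Proof.** Let $D\ge3$, allow the constants to depend on $D$, and let $\delta$ be at most a sufficiently small inverse polynomial in $d$. Use the true coordinates $(X,y)$, where $y=\delta^6Y$. Add the points $(X,j)$ with tolerance $\delta^{18}$, for every $j\in[D-2]$ and every non-negative integer vector $X$ whose entries sum to at most $D$.

If the constraints are satisfiable, take the union of the ellipsoid from Lemma 14 with the hyperplanes $y=j$.

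Conversely, suppose that $Z(K)$ serves the input, where $\deg K\le D$ and $\|K\|=1$. The values of $K$ at the new points are at most $d^{O(1)}\delta^{18}$ in absolute value. By Newton interpolation, the same bound holds for the coefficients of each $K(\cdot,j)$. Division in $y$ gives

$$K=K_2\prod_{j=1}^{D-2}(y-j)+K',\qquad\deg K_2\le2.$$

The remainder $K'$ interpolates the polynomials $K(\cdot,j)$. Hence $\|K'\|\le d^{O(1)}\delta^{18}$ and $\|K_2\|=\Omega(1)$.

The polynomial $K_2(X,\delta^6Y)$ therefore has norm $\Omega(\delta^{12})$. Let $G$ be its normalization. A zero of $K$ that serves an original point is bounded and has $|y|\le1/2$. At such a zero, $|G|\le d^{O(1)}\delta^6\le\delta^5$. So Lemma 15 applies, and the rest of both proofs is unchanged. $\square$

## 7. Conclusion

For quadratic shapes under the Euclidean distance, there are no small coresets. Under standard hypotheses, there is also no efficient approximation for a single center in high dimension, and no fixed-parameter approximation for $k$ centers in the plane. A counterpart of $k$-means++ for these shapes must therefore restrict them, change the objective, or use substantially more of them, as bi-criteria algorithms do [24].

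We leave open the complexity of clustering by $k$ ellipses in the plane, since Section 4 also uses hyperbolas and links that need not be ellipses. We also do not know whether $(1+\varepsilon)k$ conics suffice in time $f(k,\varepsilon)n^{O(1)}$, or what the best factor is for unweighted input.
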